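# Polynomial-Time √T Regret for Multi-Feedback Bandits with Probabilistic Contexts, Gaussian Noise and Arbitrary Bounded Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-feedback bandit with probabilistic contexts, the agent sees a distribution over contexts but never the context itself. It receives $J$ noisy signals, which are scored by a utility that changes every round. For nonlinear utilities, the expected reward depends on the whole feedback distribution, a high-dimensional mixture with changing weights. For $K$ arms and $N$ contexts, we give a polynomial-time algorithm with regret $\mathrm{poly}(N,J,\log T)\sqrt{KT}$. We assume Gaussian noise of known covariance and polynomially bounded mean feedbacks. The utilities may be arbitrary $[0,1]$-valued functions, and an adversary who sees all past feedback may choose both them and the context probabilities. The result extends to continuous contexts of fixed dimension under the radial basis function kernel. The main step learns polynomially many statistics of the feedback in which every bounded utility is linear on average, up to the parametric error.

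## 1 Introduction

A contextual bandit agent uses side information to select an arm. Often this information is only a prediction, such as the output of a classifier. The result of an action may also be several measurements, such as latency and energy, whose relative value changes over time.

Yang, Yang and Ren [2020] combined these two features. Their agent is given a distribution over a bundle of $N$ contexts and a utility of $J$ feedback signals. They sought an efficient algorithm whose regret is about $\sqrt T$, with polynomial dependence on $N$ and $J$, even for nonlinear utilities. Their method regresses the mean of each signal, and its analysis has a gap (Remark 4.2).

Two examples show why the goal is difficult.

- *Mean feedback does not determine reward.* Take two equally likely contexts. One arm has means $(1,1)$ and $(0,0)$ in them, and another has means $(1,0)$ and $(0,1)$. The average feedbacks agree, but the product of the signals has expectation $1/2$ for the first arm and $0$ for the second.
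- *Stored feedback cannot simply be rescored.* The utility may depend on past feedback, for instance through a remaining energy budget. In an extreme case it is the distance to the stored feedback vectors, capped at $1$. This Lipschitz function vanishes on all the data, yet its expectation is at least $1-Te^{-\Omega(J)}$.

We therefore learn the feedback distributions themselves. These are overlapping Gaussian mixtures with adversarially changing weights. Aggregating over a grid of possible means takes time exponential in $NJ$, and the standard route to $\sqrt T$ regret requires error of order $n^{-1/2}$ from $n$ observations.

We show that both requirements can be met in polynomial time. Suppose that the noise is Gaussian with known covariance and that the mean feedbacks have norm at most $G$. Our algorithm has regret
$$\big(NJ\log(GT)\big)^{O(1)}\sqrt{KT}$$
against adaptively chosen context distributions and $[0,1]$-valued utilities (Theorem 4.1). It needs no smoothness of the utilities, no separation between contexts and no lower bound on their probabilities. Moreover, $N$ only has to bound an approximate rank, which allows continuous contexts (Corollary 5.1).

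The main new idea is an amplification step. Spectral methods give a small space of tensors that approximates the hidden components at a slow rate. Using a Neumann series in the tensor algebra, we show that $k$-fold products from a slightly larger space turn error $\varepsilon$ into error $\varepsilon^k$, without further data. A constant $k$ then gives the parametric rate. The resulting polynomials have large degree, so the contribution is theoretical.

## 2 Problem Formulation

There are $T\ge3$ rounds, a set $\mathcal A$ of $K\le T$ arms, and a context space $\mathcal X$. Each arm has an unknown feedback function $g_a:\mathcal X\to\mathbb R^J$ with $\|g_a(x)\|\le G$, where $G\ge3$ is known.

In round $t$, an adversary who knows everything from earlier rounds chooses a distribution $P_t$ on $\mathcal X$ and a measurable utility $U_t:\mathbb R^J\to[0,1]$. The agent receives $P_t$, may evaluate $U_t$, and selects $a_t$. A hidden context $X_t\sim P_t$ and a noise vector $\epsilon_t\sim\mathcal N(0,I)$ are then drawn independently, and the agent observes
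$$\mathbf f_t=g_{a_t}(X_t)+\epsilon_t .$$
Any known nonsingular covariance reduces to this case by a linear change of variables. The expected rewards and the cumulative regret are
$$r_{a,t}=\mathbb E_{X\sim P_t,\,\epsilon}\,U_t(g_a(X)+\epsilon),\qquad R_T=\sum_{t=1}^T\Big(\max_a r_{a,t}-r_{a_t,t}\Big).$$

Let $p_\mu$ be the density of $\mathcal N(\mu,I)$.

**Assumption 2.1** (Rank $N$). *For some $N\ge2$, there are a known map $\varphi:\mathcal X\to[-1,1]^N$ and unknown functions $q_{a,i}$ with $\|q_{a,i}\|_{L^1}\le2$ such that*
$$\Big\|p_{g_a(x)}-\sum_{i=1}^N\varphi_i(x)q_{a,i}\Big\|_{L^1}\le\frac1T\quad\text{for all }a,x.$$

A finite bundle $\{x^1,\dots,x^N\}$ always satisfies this assumption, with $\varphi_i(x)=\mathbf 1\{x=x^i\}$ and $q_{a,i}=p_{g_a(x^i)}$. The agent uses $P_t$ only through $\bar\varphi_t=\mathbb E_{P_t}\varphi$, which we take as its input. For a finite bundle, this is the vector of context probabilities.

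Throughout,
$$\Gamma=NJ\log(GT),$$
and constants in $O(\cdot)$ are absolute unless stated otherwise. Time is measured in real arithmetic. Elementary functions, Gaussian draws and evaluations of $U_t$ have unit cost, and symmetric eigendecomposition has polynomial cost.

## 3 Algorithm

We first state a procedure that replaces a nonlinear utility by a linear function of learned signals. We then use it in an upper confidence bound (UCB) algorithm.

### 3.1 Feedback Linearization

A *query* is a function $F(y,\xi)\in[-1,1]$ of a feedback vector $y$ and an auxiliary standard Gaussian vector $\xi$ of polynomial length. Let $\mathbb P_\mu$ and $\mathbb E_\mu$ refer to independent $y\sim\mathcal N(\mu,I)$ and $\xi$.

A distribution $\pi$ on $\{\|\mu\|\le G\}$ is *admissible* if some subspace of $L^1$ of dimension at most $N$ lies within $1/T$ of $p_\mu$ for $\pi$-almost every $\mu$. A *$\tau$-oracle* for $\pi$ is a fixed map that assigns to each query $F$ a number within $\tau$ of $\int\mathbb E_\mu F\,d\pi(\mu)$.

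**Theorem 3.1** (Linearization). *There is a randomized procedure* Linearize, *depending only on $N,J,G,T$, with the following properties.*

*(a) Whatever answers it receives, it asks $\Gamma^{O(1)}$ queries and then outputs queries $\chi_1,\dots,\chi_D$ with $D\le\Gamma^{O(1)}$. If it is afterwards given a utility $U:\mathbb R^J\to[0,1]$, it outputs $\mathbf u\in[-2,2]^D$. Its running time, and the time to evaluate any of these queries, is $(\Gamma T)^{O(1)}$.*

*(b) Fix an admissible $\pi$, a number $\tau\ge1/T$, a $\tau$-oracle and a utility $U$. With probability at least $1-T^{-4}$,*
$$\int\big|\mathbb E_\mu U-\mathbb E_\mu\langle\mathbf u,\chi\rangle\big|\,d\pi(\mu)\le\Gamma^{O(1)}\tau. \tag{1}$$

The proof is in Section 4.3. The error in (1) is linear in $\tau$, which gives $\sqrt T$ regret. The absolute value is inside the integral, which lets the context probabilities change. The signals $\chi$ do not depend on $U$, which lets the utilities be adaptive.

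### 3.2 Linearized Multi-Feedback UCB

Let $\mathcal T_{a,t}=\{s<t:a_s=a\}$, $n_{a,t}=|\mathcal T_{a,t}|$ and $\alpha=\sqrt{K/T}$. We use the uncertainty-weighted regression of [He *et al.*, 2022]:
$$\mathbf C_{a,t}=I+\sum_{s\in\mathcal T_{a,t}}\omega_s\bar\varphi_s\bar\varphi_s^\top,\qquad w_{a,t}=\|\bar\varphi_t\|_{\mathbf C_{a,t}^{-1}},\qquad\omega_s=\min\Big\{1,\frac{\alpha}{w_{a_s,s}}\Big\}.$$
Set $\beta_{a,t}=\Gamma^C(1+\alpha\sqrt{n_{a,t}})$, where $C$ is a sufficiently large absolute constant.

**Algorithm 1** (Linearized Multi-Feedback UCB). In each round $t$:

1. Receive $\bar\varphi_t$ and $U_t$.
2. For each arm $a$, set $\hat r_{a,t}=0$ if $n_{a,t}=0$. Otherwise:
   - Draw a fresh $\xi_s$ for each $s\in\mathcal T_{a,t}$.
   - Run Linearize with fresh coins. Answer each query $F$ with the average of $F(\mathbf f_s,\xi_s)$ over $\mathcal T_{a,t}$, rounded to a multiple of $1/T$.
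   - Give it $U_t$, put $h=\langle\mathbf u,\chi\rangle$, and compute
$$\hat r_{a,t}=\bar\varphi_t^\top\mathbf C_{a,t}^{-1}\sum_{s\in\mathcal T_{a,t}}\omega_s\bar\varphi_s\,h(\mathbf f_s,\xi_s).$$
3. Select $a_t\in\arg\max_a(\hat r_{a,t}+\beta_{a,t}w_{a,t})$ and store $\mathbf f_t$.

## 4 Regret Analysis

We state the regret bound, derive it from Theorem 3.1, and then prove that theorem.

### 4.1 Cumulative Regret Bound

**Theorem 4.1.** *In the model of Section 2, under Assumption 2.1, Algorithm 1 runs in time $\mathrm{poly}(N,J,T,\log G)$. Against every adaptive adversary, with probability at least $1-1/T$,*
$$R_T\le\big(NJ\log(GT)\big)^{O(1)}\sqrt{KT}.$$
*In particular, this holds for every bundle of $N$ contexts.*

**Remark 4.1.** For $K\ge2$, the dependence on $K$ and $T$ is optimal up to logarithms. With one context, $J=1$ and $U_t(y)=\mathbf 1\{y>0\}$, reward gaps are comparable to mean gaps for means in $[0,1]$. The $\Omega(\sqrt{KT})$ bound for Gaussian bandits then applies [Lattimore and Szepesvári, 2020, Theorem 15.2].

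**Remark 4.2.** Yang *et al.* [2020] state a $\sqrt{T\log T}$ bound for Lipschitz utilities that commute with averaging over the noise. Their Lemma 4.4, which bounds the sum of their confidence widths, does not hold. Take two contexts with indicator features and $P_t=(1/2,1/2)$. Their design matrix keeps its initial eigenvalue $\lambda$ in the direction $(1,-1)$. Every width is then at least $(2\lambda)^{-1/2}$, so the sum grows linearly. We do not use their analysis.

### 4.2 Proof of the Regret Bound

We use two facts from [Abbasi-Yadkori *et al.*, 2011, Theorem 1 and Lemma 11]. Let $x_s$ be predictable vectors, let $\zeta_s$ be conditionally centred and $1$-sub-Gaussian, and put $\mathbf V_t=I+\sum_{s<t}x_sx_s^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s<t}x_s\zeta_s\Big\|^2_{\mathbf V_t^{-1}}\le\log\det\mathbf V_t+2\log(1/\delta). \tag{2}$$
Also, deterministically,
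$$\sum_{s<t}\min\{1,\|x_s\|^2_{\mathbf V_s^{-1}}\}\le2\log\det\mathbf V_t. \tag{3}$$
In our setting, $\log\det\mathbf C_{a,t}\le N\log(1+T)$.

**Lemma 4.2** (Concentration of Estimated Rewards). *With probability at least $1-1/T$, for all $a$ and $t$,*
$$|\hat r_{a,t}-r_{a,t}|\le\beta_{a,t}w_{a,t}+1/T.$$

*Proof.* Fix $a$ and $t$, and write $n=n_{a,t}$ and $\mathbf C=\mathbf C_{a,t}$. Sums are over $s\in\mathcal T_{a,t}$. Put $\mathbb E_sF=\int\mathbb E_{g_a(x)}F\,dP_s(x)$, with the function $F$ held fixed. Let $\theta_i=\int U_tq_{a,i}$. By Assumption 2.1,
$$\|\theta\|\le2\sqrt N,\qquad|\mathbb E_sU_t-\bar\varphi_s^\top\theta|\le1/T\quad\text{for all }s\le t. \tag{4}$$
Since $r_{a,t}=\mathbb E_tU_t$, this settles the case $n=0$. For $n\ge1$, let $\pi$ be the law of $g_a(X)$ when $X\sim\frac1n\sum P_s$. It is admissible.

*Step 1: the answers are accurate.* We use a description-length argument, as in [Dwork *et al.*, 2015]. Condition on the coins of this call to Linearize, which are independent of the earlier rounds and of the $\xi_s$. Each answer takes one of $2T+1$ values. Hence all queries that the call could ask or output belong to a fixed family $\mathcal F$ with $\log|\mathcal F|\le\Gamma^{O(1)}$.

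The vectors $\xi_s$ are independent of the earlier play, so we may regard $\xi_s$ as drawn secretly in round $s$. For fixed $F$, the variables $\zeta_s(F)=F(\mathbf f_s,\xi_s)-\mathbb E_sF$ are then $1$-sub-Gaussian martingale differences on the rounds with $a_s=a$.

Apply (2) twice: once with $x_s=\mathbf 1\{a_s=a\}$, and once with $x_s=\mathbf 1\{a_s=a\}\sqrt{\omega_s}\bar\varphi_s$ and noise $\sqrt{\omega_s}\zeta_s(F)$. With probability at least $1-T^{-4}$, every $F\in\mathcal F$ satisfies
$$\Big|\sum\zeta_s(F)\Big|\le\Gamma^{O(1)}\sqrt n,\qquad\Big\|\sum\omega_s\bar\varphi_s\zeta_s(F)\Big\|_{\mathbf C^{-1}}\le\Gamma^{O(1)}. \tag{5}$$
On this event, every answer given is accurate for $\pi$ to within $\tau=\Gamma^{O(1)}/\sqrt n+1/T$.

*Step 2: the linearization is accurate.* Now condition on the history, $U_t$ and the $\xi_s$, leaving the coins random. This fixes $\pi$ and the empirical answer to every possible query. Replace each answer that errs by more than $\tau$ with the exact value. The result is a $\tau$-oracle, and on the event (5) it produces the same run. By Theorem 3.1, with probability at least $1-2T^{-4}$, we have both (5) and
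$$\sum|\mathbb E_sh-\mathbb E_sU_t|\le n\int|\mathbb E_\mu h-\mathbb E_\mu U_t|\,d\pi\le\Gamma^{O(1)}\sqrt n. \tag{6}$$

*Step 3: the regression error.* We have
$$\hat r_{a,t}-\bar\varphi_t^\top\theta=\bar\varphi_t^\top\mathbf C^{-1}\Big[\sum\omega_s\bar\varphi_s\zeta_s(h)+\sum\omega_s\bar\varphi_s(\mathbb E_sh-\bar\varphi_s^\top\theta)-\theta\Big].$$
We bound the three terms in the norm $\|\cdot\|_{\mathbf C^{-1}}$. The first is at most $2D\,\Gamma^{O(1)}$, by (5) applied to each $\chi_j$. Since $\|\omega_s\bar\varphi_s\|_{\mathbf C^{-1}}\le\omega_sw_{a,s}\le\alpha$, the second is at most $\alpha(\Gamma^{O(1)}\sqrt n+1)$, by (4) and (6). The third is at most $2\sqrt N$.

Cauchy–Schwarz and (4) give the claim for $(a,t)$. A union bound over at most $T^2$ pairs finishes the proof. □

**Lemma 4.3** (Sum of Widths). *Let $\kappa=2N\log(1+T)$. If arm $a$ is selected $n_a$ times, then*
$$\sum_{t:a_t=a}\min\{1,w_{a,t}\}\le\kappa(\sqrt{n_a}+1/\alpha).$$

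*Proof.* By (3), $\sum_{t:a_t=a}\min\{1,\omega_tw_{a,t}^2\}\le\kappa$. The rounds with $w_{a,t}\le\alpha\le1$ have $\omega_t=1$, so they contribute at most $\sqrt{\kappa n_a}$. In the other rounds $\omega_tw_{a,t}^2=\alpha w_{a,t}$, so they contribute at most $\kappa/\alpha$. □

*Proof of Theorem 4.1.* On the event of Lemma 4.2, the selection rule bounds the regret of round $t$ by $2\beta_{a_t,t}\min\{1,w_{a_t,t}\}+2/T$. Hence
$$R_T\le2+2\Gamma^C\kappa\sum_a(1+\alpha\sqrt{n_a})(\sqrt{n_a}+1/\alpha)\le2+8\Gamma^C\kappa\sqrt{KT},$$
because $\sum_a\sqrt{n_a}\le\sqrt{KT}=\alpha T=K/\alpha$. The time bound follows from Theorem 3.1(a). □

### 4.3 Proof of the Linearization Theorem

We may assume $\Gamma\le T$, since otherwise $\mathbf u=0$ satisfies (1). Fix an admissible $\pi$ and a $\tau$-oracle. "Mass" means $\pi$-measure.

Lemmas 4.4–4.7 find at most $N$ centres that roughly locate most of the mass. Lemma 4.8 builds a small space of functions that approximates the individual components accurately. We then extract the signals $\chi$ from that space.

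**Lemma 4.4** (Span of Conditional Means). *Let $\psi$ be a randomized map from $\mathbb R^J$ to $\mathbb R^L$ with $\|\psi\|\le B$. Let $\bar\psi(\mu)$ be its mean on an input from $\mathcal N(\mu,2I)$. With $L^2$ queries, one can find a subspace $V$ of dimension at most $N$ such that*
$$\int\operatorname{dist}(\bar\psi(\mu),V)^2\,d\pi\le3NLB^2\tau.$$

*Proof.* If $y\sim\mathcal N(\mu,I)$ and $Z\sim\mathcal N(0,I)$ are independent, then $y+Z$ and $y-Z$ are independent with law $\mathcal N(\mu,2I)$. Query the entries of $\psi(y+Z)\psi(y-Z)^\top/B^2$, using independent randomness in the two factors. After rescaling and symmetrizing, this estimates $\Sigma=\int\bar\psi\bar\psi^\top d\pi$ within $LB^2\tau$ in operator norm. Let $V$ be spanned by the top $\min\{N,L\}$ eigenvectors of the estimate.

The map $p_\mu\mapsto\bar\psi(\mu)$ is the restriction of a linear map on $L^1$ of norm at most $B$. By admissibility, some subspace $V^*$ of dimension $\min\{N,L\}$ lies within $B/T$ of almost every $\bar\psi(\mu)$. Writing $\Pi$ for orthogonal projections, the integral in the lemma equals
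$$\operatorname{tr}\Sigma-\operatorname{tr}(\Pi_V\Sigma)\le\operatorname{tr}\Sigma-\operatorname{tr}(\Pi_{V^*}\Sigma)+2NLB^2\tau\le B^2/T^2+2NLB^2\tau.\qquad\square$$

We will also split a Gaussian vector into many pieces. Let $x\sim\mathcal N(\nu,I)$, and let $\xi_1,\dots,\xi_H$ be independent standard Gaussian vectors. A covariance calculation shows that
$$z_i=\frac{x}{\sqrt H}+\xi_i-\frac1H\sum_{j=1}^H\xi_j\qquad(1\le i\le H) \tag{7}$$
are independent with law $\mathcal N(\nu/\sqrt H,I)$.

A *chain* is a sequence of subspaces $V_0=\mathbb R$ and $V_m\subseteq V_{m-1}\otimes\mathbb R^J$, each of dimension at most $N$. It is stored as matrices $W_m$ with orthonormal rows. The projection of $z_1\otimes\dots\otimes z_m$ onto $V_m$ has orthonormal coordinates
$$\sigma_m=W_m(\sigma_{m-1}\otimes z_m),\qquad\sigma_0=1. \tag{8}$$
This representation is due to Liu and Li [2022]. Because Lemma 4.4 allows any bounded map, we can truncate these coordinates, and distant components then do no harm.

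**Lemma 4.5** (Local Tensor Spaces). *Let $c\in\mathbb R^J$, $M\ge1$, $s\ge\sqrt{2M}$ and $\varepsilon\in(0,1)$. Write $v=(\mu-c)/s$. With at most $M(NJ)^2$ queries, one can find a chain $V_0,\dots,V_M$ such that*
$$\pi\Big\{\|v\|\le1,\ \max_{m\le M}\operatorname{dist}(v^{\otimes m},V_m)>\varepsilon\Big\}\le(NJ2^M/\varepsilon)^{O(1)}\tau.$$

*Proof.* If $y\sim\mathcal N(\mu,2I)$, then $\sqrt M(y-c)/s$ has mean $\sqrt Mv$ and covariance $(2M/s^2)I\preceq I$. Add noise to make the covariance $I$, and apply (7) with $H=M$. This gives independent $z_1,\dots,z_M\sim\mathcal N(v,I)$.

Suppose that $V_{m-1}$ has been built. Let $\psi^0=\sigma_{m-1}\otimes z_m$, which has at most $NJ$ coordinates. Its mean represents $(\Pi_{V_{m-1}}v^{\otimes(m-1)})\otimes v$. The second-moment operator of $z_1\otimes\dots\otimes z_m$ is $(I+vv^\top)^{\otimes m}$. Hence $\mathbb E\|\psi^0\|^2\le NJ2^M$ when $\|v\|\le1$.

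Put $B=2MNJ2^M/\varepsilon$ and $\psi=\psi^0\mathbf 1\{\|\psi^0\|\le B\}$. When $\|v\|\le1$, truncation changes the mean by at most $NJ2^M/B=\varepsilon/(2M)$.

Obtain $V_m$ by applying Lemma 4.4 to $\psi$. By Markov's inequality, $\operatorname{dist}(\bar\psi(\mu),V_m)\le\varepsilon/(2M)$ outside mass $12N^2JB^2M^2\tau/\varepsilon^2$. For the remaining $\mu$ with $\|v\|\le1$,
$$\operatorname{dist}(v^{\otimes m},V_m)\le\operatorname{dist}(v^{\otimes(m-1)},V_{m-1})+\varepsilon/M.$$
Sum the errors and the exceptional masses over $m$. □

The next lemma recovers approximate vectors from a chain. It uses random Gaussian contractions, in the spirit of [Barak *et al.*, 2015].

**Lemma 4.6** (Candidate List). *Let $\eta=1/18$. For some $M_0=O(\log N)$, a randomized polynomial-time procedure turns any chain of length $M_0$ into a list of $N^{O(1)}\log T$ points with the following property. Every fixed $v$ with $\|v\|\le1$ and $\operatorname{dist}(v^{\otimes M_0},V_{M_0})\le(\eta/8)^{M_0}$ lies within $\eta$ of the list with probability at least $1-T^{-8}$.*

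*Proof.* Put $\vartheta=\eta^2/8$. Choose a constant $\lambda\ge1$, and then $M=M_0=O(\log N)$, so that
$$1+(1-\vartheta)(\lambda+1)^2\le(1-\vartheta/2)\lambda^2,\qquad4N(1-\vartheta/2)^M\le1/4.$$

*One trial.* Draw independent standard Gaussian vectors $z_1,\dots,z_M$, and define the polynomials
$$F_j=\mathbb E\big[\|\sigma_M\|^2\mid z_1,\dots,z_j\big].$$
Then $F_0=\dim V_M\le N$. Also $F_j=z_j^\top A_jz_j$, where $A_j\succeq0$ depends only on $z_1,\dots,z_{j-1}$ and $\operatorname{tr}A_j=F_{j-1}$.

These matrices can be computed in polynomial time. Indeed $F_j=\sigma_j^\top Q_j\sigma_j$, where $Q_M=I$ and $Q_{j-1}$ is the partial trace of $W_j^\top Q_jW_j$ over $\mathbb R^J$. For each $j$, list the multiples of a top unit eigenvector of $A_j$ by $0,\pm\eta,\pm2\eta,\dots,\pm1$.

*Success probability.* The list contains $0$, so assume $\|v\|>\eta$. The unit vector $e=v/\|v\|$ satisfies $\operatorname{dist}(e^{\otimes M},V_M)\le8^{-M}$.

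Condition on the event that $\langle e,z_j\rangle\in[\lambda,\lambda+1]$ for all $j$, which has probability $N^{-O(1)}$. The $z_j$ remain independent, with second-moment matrix at most $I-ee^\top+(\lambda+1)^2ee^\top$. Let $\mathcal B$ be the event that $e^\top A_je\le(1-\vartheta)\operatorname{tr}A_j$ for all $j$. Taking expectations successively under the conditioned law gives
$$\mathbb E[F_M\mathbf 1_{\mathcal B}]\le N\big(1+(1-\vartheta)(\lambda+1)^2\big)^M\le\lambda^{2M}/16.$$

On the other hand, let $E=e^{\otimes M}-\Pi_{V_M}e^{\otimes M}$. Then
$$\sqrt{F_M}\ge\lambda^M-|\langle E,z_1\otimes\dots\otimes z_M\rangle|.$$
The last term has second moment at most $64^{-M}(\lambda+1)^{2M}\le\lambda^{2M}/16$. Thus $F_M\ge\lambda^{2M}/4$ with conditional probability at least $3/4$. Combining the two estimates shows that $\mathcal B$ has conditional probability at most $1/2$.

Outside $\mathcal B$, some $A_j$ satisfies $e^\top A_je>(1-\vartheta)\operatorname{tr}A_j$. Its eigenvalues other than the largest then sum to less than $\vartheta\operatorname{tr}A_j$, so its top eigenvector $e'$ satisfies $\langle e,e'\rangle^2>1-2\vartheta$. Therefore $v$ is within $\sqrt{2\vartheta}=\eta/2$ of the line spanned by $e'$, and within $\eta$ of the list.

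One trial thus succeeds with probability at least $N^{-O(1)}$. Repeat it $N^{O(1)}\log T$ times. □

**Lemma 4.7** (Centres). *For some $R=O(\sqrt{\log\Gamma})$ with $R\ge1$, one can find at most $N$ centres with $\Gamma^{O(1)}$ queries such that the following holds with probability at least $1-T^{-5}$. Outside mass $\Gamma^{O(1)}\tau$, every $\mu$ lies within $R$ of a centre.*

*Proof.* Start with the single centre $0$ and radius $s=G$. While $s>R$, we halve the radius, keep at most $N$ centres, and lose mass at most $\Gamma^{O(1)}\tau$.

*Candidates.* For each centre $c$, apply Lemma 4.5 with $M=M_0$ and $\varepsilon=(\eta/8)^{M_0}$. Then apply Lemma 4.6, and map the list by $v\mapsto c+sv$. Let $\mathcal C$ be the union of these lists.

Its size $L$ is at most $\Gamma^{O(1)}$, by a bound that does not involve $R$. We can therefore fix $R=O(\sqrt{\log\Gamma})$ with $R^2\ge2M_0$ and $\eta^2R^2\ge4\log(10L)$.

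By Fubini's theorem and Markov's inequality, each use of Lemma 4.6 misses mass at most $1/T$ among the points that meet its hypothesis, except with probability $T^{-7}$. Apart from mass $\Gamma^{O(1)}\tau$, every previously covered $\mu$ is then within $\eta s$ of $\mathcal C$.

*Pruning.* Let $\psi(y)\in\mathbb R^{\mathcal C}$ be the indicator vector of the candidate nearest to $y$. Obtain $V$ by applying Lemma 4.4 to $\psi$. For $c\in\mathcal C$, let $\mathcal C_c$ be the set of candidates within $4\eta s$ of $c$, and put
$$\Phi_c(x)=\sum_{c'\in\mathcal C_c}x_{c'}-\sum_{c'\notin\mathcal C_c}|x_{c'}|.$$
This function is concave and $1$-Lipschitz in $\ell_1$. Subgradient ascent finds, in polynomial time, a point $x^c$ that maximizes it to within $0.1$ over the Euclidean unit ball of $V$.

Call $c$ *supported* if $\Phi_c(x^c)>0$. The new centres are a maximal set of supported candidates with pairwise distances greater than $8\eta s$. If there are none, use $0$.

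The sets $\mathcal C_c$ of the selected candidates are disjoint. Hence the matrix with entries $\sum_{c''\in\mathcal C_{c'}}x^c_{c''}$, indexed by selected $c$ and $c'$, is strictly diagonally dominant. The selected vectors $x^c\in V$ are therefore linearly independent, so there are at most $N$ new centres.

*Coverage.* Suppose that $\|\mu-c\|\le\eta s$ for some $c\in\mathcal C$, and let $y\sim\mathcal N(\mu,2I)$. A given candidate outside $\mathcal C_c$ can be at least as close to $y$ as $c$ only if a certain $\mathcal N(0,2)$ variable exceeds $\eta s$. This has probability at most $e^{-\eta^2s^2/4}\le1/(10L)$. Thus $\Phi_c(\bar\psi(\mu))\ge0.8$.

Outside mass $300NL^2\tau$, we have $\operatorname{dist}(\bar\psi(\mu),V)\le0.1/\sqrt L$. Then $\Phi_c(\Pi_V\bar\psi(\mu))\ge0.7$, so $c$ is supported. It follows that $\mu$ is within $9\eta s=s/2$ of a new centre.

There are at most $\lceil\log_2G\rceil$ halvings, and at most $2\Gamma\le2T$ uses of Lemma 4.6. Sum the lost masses and the failure probabilities. □

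In Lemma 4.5, asking for better accuracy increases the exceptional mass polynomially. Used directly, it would give total error only a small power of $\tau$. The next lemma removes this loss.

**Lemma 4.8** (Amplification). *Given the centres, let $\gamma$ be the uniform mixture of the laws $\mathbb P_c$. With $\Gamma^{O(1)}$ queries, one can construct functions $\Psi_1,\dots,\Psi_D$ of $(y,\xi)$ and a number $B_0$, with $D,B_0\le\Gamma^{O(1)}$. Each $\Psi_i$ can be evaluated in time $(\Gamma T)^{O(1)}$ and satisfies $\mathbb E_\gamma\Psi_i^2\le N$. On the event of Lemma 4.7,*
$$\operatorname{err}(\mu):=\min_{\|b\|_1\le B_0}\Big\|\frac{d\mathbb P_\mu}{d\gamma}-\langle b,\Psi\rangle\Big\|_{L^1(\gamma)}\quad\text{satisfies}\quad\int\operatorname{err}\,d\pi\le\Gamma^{O(1)}\tau.$$

*Proof.* Consider series $A=\sum_{m\ge0}A_m$ with $A_m\in(\mathbb R^J)^{\otimes m}$. Multiply them by the tensor product, and use the norm
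$$\|A\|_*=\sum_m\|A_m\|/\sqrt{m!}.$$
Since $(i+j)!\ge i!\,j!$, we have $\|AA'\|_*\le\|A\|_*\|A'\|_*$.

Fix a centre $c$ and an accuracy $\varepsilon=2^{-j}$, where $1\le j\le j_*=\lceil\log_2T\rceil$. For $\nu=\mu-c$ with $\|\nu\|\le R$, put
$$S_\nu=\sum_{m\ge0}\nu^{\otimes m}=(1-\nu)^{-1}.$$
The inequality
$$x^m/\sqrt{m!}\le2^{-m}e^{2x^2}\qquad(x\ge0) \tag{9}$$
gives $\|S_\nu\|_*\le2e^{2R^2}\le\Gamma^{O(1)}$.

*Step 1: a rough approximation.* Choose $M=O(\log(\Gamma/\varepsilon))$ with $2M\ge R^2$ and $2^{-M}e^{2R^2}\le\varepsilon/(2+2R)$. Apply Lemma 4.5 with $s=\sqrt{2M}$ and accuracy $\varepsilon'=\varepsilon e^{-4M}/(4+4R)$. Let $A=\sum_{m\le M}\Pi_{V_m}\nu^{\otimes m}$. By (9),
$$\|S_\nu-A\|_*\le2^{-M}e^{2R^2}+2e^{4M}\varepsilon'\le\frac{\varepsilon}{1+R}$$
outside mass $(\Gamma/\varepsilon)^{C_0}\tau$, where $C_0$ is an absolute integer constant. Now fix $k=C_0+1$.

*Step 2: raising the error to the power $k$.* Define
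$$\Delta=1-A+A\nu=(S_\nu-A)(1-\nu).$$
Then $\|\Delta\|_*\le\varepsilon$ and $S_\nu=A+\Delta S_\nu$. Iterating this identity gives
$$\hat S:=\sum_{i<k}\Delta^iA,\qquad\|S_\nu-\hat S\|_*=\|\Delta^kS_\nu\|_*\le\Gamma^{O(1)}\varepsilon^k. \tag{10}$$

The series $A$ and $\Delta$ depend on the unknown $\nu$. However, both lie in the known space
$$\mathcal V=\mathbb R\oplus\bigoplus_{m=0}^M(V_m\otimes\mathbb R^J).$$
Take the product basis of each summand, and rescale its elements to have $\|\cdot\|_*=1$. The coefficient vector of any $A'\in\mathcal V$ then has $\ell_1$-norm at most $\sqrt{NJ}\,\|A'\|_*$.

Let $\mathcal E$ be the family of $k$-fold products of these basis elements, one of which is $1$. It has at most $(1+(M+1)NJ)^k\le\Gamma^{O(1)}$ members, each homogeneous with $\|\cdot\|_*\le1$. The series $\hat S$ is a linear combination of $\mathcal E$. Its coefficients have $\ell_1$-norm at most
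$$B_0:=k(NJ)^{k/2}(2e^{2R^2}+1)\le\Gamma^{O(1)}.$$

*Step 3: from tensors to functions.* Apply (7) to $x=y-c$ with $H=\lceil T^2R^4e^{R^2}\rceil$. Define the linear map
$$\mathcal I(A)=\sum_mH^{-m/2}\sum_{i_1<\dots<i_m}\langle A_m,z_{i_1}\otimes\dots\otimes z_{i_m}\rangle.$$
Under $\mathbb P_c$, the $z_i$ are independent standard Gaussians, so terms with different index sets are orthogonal. Since $\binom HmH^{-m}\le1/m!$,
$$\|\mathcal I(A)\|_{L^2(\mathbb P_c)}\le\|A\|_*. \tag{11}$$

Moreover, $\mathcal I(S_\nu)=\prod_{i\le H}(1+\langle\nu,z_i\rangle/\sqrt H)$. Both $\mathbb E_c\,\mathcal I(S_\nu)^2$ and $\mathbb E_\mu\,\mathcal I(S_\nu)$ equal $(1+\|\nu\|^2/H)^H$. Therefore
$$\Big\|\frac{d\mathbb P_\mu}{d\mathbb P_c}-\mathcal I(S_\nu)\Big\|_{L^2(\mathbb P_c)}^2=e^{\|\nu\|^2}-\Big(1+\frac{\|\nu\|^2}{H}\Big)^H\le\frac{R^4e^{R^2}}{2H}\le\frac1{T^2}. \tag{12}$$

Let $\Psi$ list the functions $\mathcal I(E)\,d\mathbb P_c/d\gamma$, over all centres $c$, all $j\le j_*$ and all $E\in\mathcal E$. Since $d\mathbb P_c/d\gamma\le N$, inequality (11) gives $\mathbb E_\gamma\Psi_i^2\le N$.

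*Step 4: evaluation.* Let $E\in\mathcal E$ have degree $m$. By (8),
$$\langle E,x_1\otimes\dots\otimes x_m\rangle=B_m(x_m)\cdots B_1(x_1),$$
where each $B_l$ is a known matrix of size at most $N\times N$ that is linear in its argument. Set $\varsigma_{0,i}=1$, set $\varsigma_{l,0}=0$ for $l\ge1$, and compute
$$\varsigma_{l,i}=\varsigma_{l,i-1}+H^{-1/2}B_l(z_i)\varsigma_{l-1,i-1}.$$
Then $\varsigma_{m,H}=\mathcal I(E)$. The factor $d\mathbb P_c/d\gamma$ is an explicit ratio of densities.

*Step 5: summing over accuracies.* By (10)–(12) and Lemma 4.7, for each $j\le j_*$,
$$\pi\big\{\operatorname{err}>1/T+\Gamma^{O(1)}2^{-jk}\big\}\le\Gamma^{O(1)}2^{jC_0}\tau.$$
Also $\operatorname{err}\le1$ everywhere, by taking $b=0$. Hence
$$\int\operatorname{err}\,d\pi\le\frac1T+\Gamma^{O(1)}\Big(2^{-j_*k}+\tau\sum_{j=1}^{j_*}2^{-(j-1)k}2^{jC_0}\Big)\le\Gamma^{O(1)}\tau,$$
because $k>C_0$ and $\tau\ge1/T$. □

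Finally, we use barycentric spanners [Awerbuch and Kleinberg, 2008]. Suppose that a compact set spans a known space of dimension $D'$, and that we can maximize linear functions over it. Their algorithm returns, in polynomial time, $D'$ of the maximizers it found. Every point of the set is a combination of these with coefficients in $[-2,2]$.

*Proof of Theorem 3.1.* Run the procedures of Lemmas 4.7 and 4.8, and then draw $n_0$ points from $\gamma$. For a bounded function $h$, put $\Lambda(h)=\mathbb E_\gamma[h\Psi]$, and let $\hat\Lambda(h)$ be the corresponding average over these points.

Over the compact set $\{\hat\Lambda(h):|h|\le1\}$, the linear function $\langle b,\cdot\rangle$ is maximized by $h_b=\operatorname{sign}\langle b,\Psi\rangle$, where $\operatorname{sign}0=1$. The span of this set is the span of the sampled vectors $\Psi$. Compute a barycentric spanner $\hat\Lambda(\chi_1),\dots,\hat\Lambda(\chi_{D'})$ in which each $\chi_j$ has the form $h_b$. Pad the list with zero functions to length $D$.

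Given $U$, solve a linear system to find $\mathbf u\in[-2,2]^D$ with
$$\hat\Lambda(U)=\sum_ju_j\hat\Lambda(\chi_j).$$

By Sauer's lemma, the functions $h_b$ have at most $(n_0+1)^D$ restrictions to the sample. Apply symmetrization and the maximal inequality for Rademacher sums to each coordinate of $\Psi$. This gives
$$\mathbb E\sup_{h\in\{h_b\}\cup\{U\}}\|\hat\Lambda(h)-\Lambda(h)\|_\infty=O\Big(D\sqrt{ND\log n_0/n_0}\Big).$$
Choose $n_0=(\Gamma T)^{O(1)}$ so that, with probability at least $1-T^{-5}$,
$$\sup_{h\in\{h_b\}\cup\{U\}}\|\hat\Lambda(h)-\Lambda(h)\|_\infty\le1/T. \tag{13}$$

The function $h=U-\langle\mathbf u,\chi\rangle$ then satisfies $|h|\le1+2D$ and $\|\Lambda(h)\|_\infty\le(1+2D)/T$. For every $\mu$, it follows that
$$|\mathbb E_\mu h|\le(1+2D)\big(\operatorname{err}(\mu)+B_0/T\big).$$
Integrating gives (1), with failure probability at most $2T^{-5}\le T^{-4}$.

No step uses the value of $\tau$, and all the bounds on sizes and running times hold for arbitrary answers. This proves (a) as well. □

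## 5 Applications

### 5.1 Continuous Contexts

Yang *et al.* [2020] mention continuous contexts, and they use the radial basis function kernel in their experiments. Theorem 4.1 covers this combination.

**Corollary 5.1.** *Fix $d$, $\rho$ and $B$, and let $\mathcal X=[0,1]^d$. In the model of Section 2, suppose that every coordinate of every $g_a$ has norm at most $B$ in the reproducing kernel Hilbert space of $\exp(-\rho\|x-x'\|^2)$. Then Assumption 2.1 holds with $N=O((\sqrt J\log T)^d)$ piecewise monomials $\varphi_i$. Given their means under each $P_t$, Algorithm 1 runs in polynomial time, and with probability at least $1-1/T$,*
$$R_T\le C'(J\log T)^{O(d)}\sqrt{KT}.$$
*The constant $C'$ and the constant in the bound on $N$ depend only on $d,\rho,B$.*

*Proof.* A coordinate of $g_a$ has the form
$$e^{-\rho\,z\cdot z}\sum_{\mathbf m\in\mathbb N^d}\theta_{\mathbf m}\sqrt{(2\rho)^{|\mathbf m|}/\mathbf m!}\;z^{\mathbf m},\qquad\|\theta\|_2\le B.$$
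It is entire and real on $\mathbb R^d$. By Cauchy–Schwarz, its modulus is at most $Be^{2\rho\|\operatorname{Im}z\|^2}$. We may therefore take $G=\max\{3,B\sqrt J\}$.

Cauchy's estimate gives a constant $C_1=C_1(d,\rho,B)\ge1$ such that $\|\operatorname{Im}g_a(z)\|\le1$ whenever $\|\operatorname{Im}z\|_\infty\le\delta:=1/(C_1\sqrt J)$. For such $z$, the analytically continued density satisfies
$$\|p_{g_a(z)}\|_{L^1}=e^{\|\operatorname{Im}g_a(z)\|^2/2}\le2.$$

Partition $\mathcal X$ into $\lceil1/\delta\rceil^d$ cubes of side at most $\delta$. On a cube with centre $x_0$, expand $p_{g_a(x)}$ in powers of $(x-x_0)/\delta\in[-1/2,1/2]^d$. By Cauchy's formula and Fubini's theorem, each coefficient has $L^1$-norm at most $2$. Keeping only exponents below $m$ in each variable leaves an error of at most $d\,2^{d+1-m}$. This is at most $1/T$ for some $m=O(d+\log T)$. Let $\varphi$ list the retained monomials, each restricted to its cube. □

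### 5.2 Estimating the Feedback Density

With independent observations, the same construction estimates the feedback density.

**Corollary 5.2.** *Let $\pi$ be admissible with known parameters $N$, $G$ and $T=n$, and let $p=\int p_\mu\,d\pi$. From $n$ independent samples of $p$, one can construct in polynomial time a function $\hat p$, evaluable in polynomial time, such that with probability at least $0.9$,*
$$\|\hat p-p\|_{L^1}\le\big(NJ\log(Gn)\big)^{O(1)}/\sqrt n.$$

This covers mixtures of $N$ Gaussians and the continuous mixtures of Section 5.1. The function $\hat p$ need not be a mixture or be exactly normalized.

*Proof.* If $\Gamma>n$, take $\hat p=0$. Otherwise, answer the queries of Linearize with rounded sample averages, and also obtain such answers $A_j$ for the $\chi_j$. As in Lemma 4.2, with probability at least $1-2n^{-4}$, all answers have accuracy $\tau=\Gamma^{O(1)}/\sqrt n$ and both Lemma 4.8 and (13) hold.

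By convexity, some $b^*$ with $\|b^*\|_1\le B_0$ makes $\langle b^*,\Psi\rangle\gamma$ lie within $\Gamma^{O(1)}\tau$ of $\int\mathbb P_\mu\,d\pi$ in $L^1$. Let $\hat b$ minimize
$$\max_j|\langle b,\hat\Lambda(\chi_j)\rangle-A_j|$$
to within $1/n$ over $\|b\|_1\le B_0$. The objective is at most $\Gamma^{O(1)}\tau$ at $b^*$, and hence at $\hat b$. For $b=\hat b-b^*$, the spanner property and (13) give
$$\mathbb E_\gamma|\langle b,\Psi\rangle|=\langle b,\Lambda(h_b)\rangle\le2\sum_j|\langle b,\hat\Lambda(\chi_j)\rangle|+2B_0/n\le\Gamma^{O(1)}\tau.$$

Draw one fresh $\xi$ and set $\hat p(y)=\gamma(y)\langle\hat b,\Psi(y,\xi)\rangle$, where $\gamma(y)$ is the marginal density of $y$ under $\gamma$. Fubini's theorem and Markov's inequality finish the proof. □

## 6 Related Work

Yun *et al.* [2017] study linear bandits with noisy features. Kirschner and Krause [2019] treat hidden contexts with known distributions by running UCB on mean features. Applied to each signal, their approach handles changing linear utilities, and it can treat one fixed utility as a scalar reward. Adversarial linear preferences are also studied in [Wu *et al.*, 2021]. For general model classes, Foster *et al.* [2021] reduce decision making to online density estimation. Here the generic implementation of that estimator takes exponential time. We know of no earlier polynomial-time algorithm with $\sqrt T$ regret and polynomial dependence on $N$ and $J$ for arbitrary adaptive utilities.

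The closest techniques come from learning Gaussian mixtures with independent samples. Quasi-polynomial algorithms appear in [Diakonikolas and Kane, 2020] and [Gatmiry *et al.*, 2024], and the second also refines centres from coarse to fine scales. Liu and Li [2022] introduced implicit tensor subspaces to cluster separated mixtures. Diakonikolas and Kane [2024] extended them to polynomial-time density estimation when the means lie in a ball of radius $O(\sqrt{\log N})$, using moment estimates with error of order $n^{-1/4}$. Our Lemma 4.5 builds on these two papers. Lemma 4.4 combines multi-view moments [Anandkumar *et al.*, 2012] with the Gaussian splitting known as data fission [Leiner *et al.*, 2021].

For a fixed number of components and a fixed radius, Doss *et al.* [2020] determine the parametric density estimation rate, and He and Cheng [2026] attain it in polynomial time. Do and Dao [2026] also study polynomial-time density estimation for finite location mixtures, and we claim no priority for the finite-mixture case of Corollary 5.2. These works concern one fixed mixture. Theorem 4.1 allows adaptively changing weights, bandit observations and continuous mixing distributions.

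## 7 Conclusion

With Gaussian noise of known covariance, probabilistic contexts and arbitrary adaptive bounded utilities admit $\sqrt{KT}$ regret in polynomial time, up to a factor polynomial in the rank, the number of signals and $\log(GT)$. This covers finite bundles, and continuous contexts of fixed dimension under the radial basis function kernel. We have not optimized the degree of the polynomial. The best dependence on $N$ and $J$ achievable in polynomial time remains open, as does the case of unknown noise variances.
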